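# A Short Proof and a Correction of the Stability Bound for Eigenfunction-Based Multitask Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eigenfunction-based multitask learning writes each predictor as a shared function plus a sparse task-specific function. The main theorem of Tian et al. bounds the change in the shared function when one training example is replaced. We obtain their bound, with the same constants, by adding two first-order optimality conditions. No Bregman divergence, strong convexity lemma, or comparison of loss values is used. The proof needs both runs to optimize over the same model, which the original proof assumes without saying so. This assumption cannot simply be dropped: when the eigenfunctions are recomputed after the replacement, the theorem as printed is false. We give an explicit counterexample and prove a corrected bound for that case.**

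***Index Terms*—Argument stability, eigenfunction-based learning, multitask learning, variational inequality.**

## I. Introduction

Multitask learning pools the data of related problems. One expected benefit is that a component shared by all tasks depends very little on any single example. Tian et al. [1, Theorem 1] quantified this benefit for their eigenfunction-based multitask learning (EMTL) method. With $T$ tasks and at least $n$ examples per task, they state that replacing one example moves the shared function by $O(1/\sqrt{nT})$.

Their proof treats the two training objectives as functions on one domain that differ in a single loss term. However, EMTL builds its dictionary of eigenfunctions from the sample. One example can rotate this dictionary, and the L1 penalty is not invariant under rotations. We show that the shared function can then move by an amount that does not decrease with $n$. We therefore do not prove the printed statement in its unrestricted form, which is false.

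For a common dictionary, we prove the printed bound in a few lines, with all coefficients optimized jointly. The same proof applies whenever the two runs share a convex domain and a convex penalty. For arbitrary recomputed dictionaries, it gives the printed bound with one additional term.

Section II discusses earlier arguments, and Section III fixes the setting. The proofs of the bounds are in Section IV and the counterexamples in Section V. Section VI concludes.

## II. Related Work

Bousquet and Elisseeff [2] established the stability of regularized learning, and the Bregman divergence technique used in [1] goes back to their work. Liu et al. [3] introduced argument stability. Stability analyses of multitask methods include those of Audiffren and Kadri [4] and Liu et al. [5].

The simplest earlier route we know to a bound of this kind is the strong convexity argument of Shalev-Shwartz et al. [6]. It shows that each objective grows quadratically away from its minimizer, compares four loss values, and applies a Lipschitz estimate for the loss. The EMTL objective need not be strongly convex, so this route would first require a growth inequality in the shared component alone. Our proof stops at the optimality condition from which that inequality would be derived, and so omits all three steps.

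The underlying device is classical. Adding two variational inequalities is the standard way to compare their solutions, as in Lions and Stampacchia [7]. Zhang [8] used first-order conditions for leave-one-out bounds. The closest argument we know is that of van de Geer and Wainwright [9], who use monotonicity to control penalized least squares when the responses change and the design is fixed. Our contribution is the application to EMTL, together with the correction of the statement.

The sensitivity of eigenvectors with nearly equal eigenvalues is well known [10], as is the instability of the lasso [11]. Our main counterexample rests on the first phenomenon. Its minimizers are unique, and its coefficients do not change at all.

## III. Eigenfunction-Based Multitask Learning Method

### A. Dictionary and Objective

Let $K$ be a kernel on $\mathcal X$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_K$. The training set $D$ contains $n_t$ examples from task $t$, and $n=\min_t n_t$. We write an example as $z=(t,x,y)$ and give it weight $w_z=1/(Tn_t)$. The weights sum to one.

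The eigenfunctions of task $t$ are orthonormal eigenvectors, with nonzero eigenvalues, of the operator

$$S_th=\frac1{n_t}\sum_{i=1}^{n_t}h(x_{ti})K(\cdot,x_{ti}),\qquad h\in\mathcal H_K .$$

EMTL collects the eigenfunctions of all tasks, or the leading ones, in a dictionary $\Phi=(\Phi_1,\dots,\Phi_d)^\top$. Coefficients $C_0\in\mathbb R^d$ and $C=[C_1,\dots,C_T]$ determine the shared function, the task-specific functions, and the residuals:

$$f=C_0^\top\Phi,\qquad g_t=C_t^\top\Phi,\qquad r(z)=f(x)+g_t(x)-y .$$

For $\beta>0$ and $\gamma\ge0$, the method returns a minimizer $(C_0,C)$ of

$$\sum_{z\in D}w_z\,r(z)^2+\beta\|f\|_K^2+\gamma\|C\|_1, \tag{1}$$

where $\|C\|_1$ is the sum of the absolute values of the entries.

Let $D'$ be obtained from $D$ by replacing one example $z_0$ with an example $z_0'$ of the same task. Primes denote the dictionary and output for $D'$.

### B. Assumptions and Conventions

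We assume that both runs satisfy

$$\|C_t\|_2\le\Lambda_C\ \ (0\le t\le T),\quad \|\Phi(x)\|_2\le\Lambda_\Phi,\quad K(x,x)\le\Lambda_K^2,\quad |y|\le\Lambda_Y. \tag{2}$$

Put $B=\Lambda_C\Lambda_\Phi$ and $M=2B+\Lambda_Y$. By the Cauchy–Schwarz inequality, $|f|\le B$, $|g_t|\le B$, and $|r|\le M$, and likewise for the primed run.

The notation of [1] varies between the description of the method and its analysis. On three points we follow the proof given there:

1. $\Lambda_C$ bounds $C_0$ as well as the task-specific coefficients.
2. $\Lambda_\Phi$ bounds $\Phi(x)$ without the rescaling by $\sqrt{w_z}$.
3. The norm of $C_0^\top\Phi$ is the RKHS norm, rather than the *empirical norm*, which is the Euclidean norm of $\mathbf f=(\sqrt{w_z}f(x))_{z\in D}$.

Section V-B shows that the printed bound fails under each of the three alternatives, even for a common dictionary.

## IV. Theoretical Analysis

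*Definition 1 (Uniform Argument Stability [3]):* The shared function is $\alpha$-uniformly argument stable if $\delta:=\|f-f'\|_K\le\alpha$ for all pairs $D,D'$ as above.

The bound claimed in [1, Eq. (14)] is

$$\delta\le p+\sqrt q,\qquad p=\frac{2M\Lambda_K}{\beta nT},\qquad q=\frac{4MB}{\beta nT}. \tag{3}$$

### A. Common Dictionary

*Theorem 1:* If (2) holds and $\Phi'=\Phi$, then any minimizers of (1) for $D$ and $D'$ satisfy (3).

*Proof:* Move $(C_0,C)$ a fraction $s\in(0,1)$ of the way toward $(C_0',C')$. The quadratic part of (1) changes by

$$2s\Big[\sum_{z\in D}w_z\,r(z)\big(r'(z)-r(z)\big)+\beta\langle f,f'-f\rangle\Big]+O(s^2).$$

By the triangle inequality, the change in the L1 term is at most $s\gamma(\|C'\|_1-\|C\|_1)$. The objective cannot decrease, so dividing by $2s$ and letting $s\to0$ gives

$$\beta\langle f,f-f'\rangle\le\sum_{z\in D}w_z\,r(z)\big(r'(z)-r(z)\big)+\frac\gamma2\big(\|C'\|_1-\|C\|_1\big). \tag{4}$$

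Add (4) to the same inequality with the two runs exchanged. The left sides sum to $\beta\delta^2$, and the L1 terms cancel. Each unchanged example contributes $-w_z(r(z)-r'(z))^2\le0$. Each of $z_0$ and $z_0'$ contributes at most $M(\Lambda_K\delta+2B)/(nT)$, because the reproducing property gives

$$|r(z)-r'(z)|\le|f(x)-f'(x)|+|g_t(x)-g_t'(x)|\le\Lambda_K\delta+2B. \tag{5}$$

Hence $\delta(\delta-p)\le q$, which forces $\delta\le p+\sqrt q$. ∎

*Remark 1:* The proof applies verbatim whenever both runs minimize over one convex parameter set, on which $f$ and the $g_t$ depend affinely, with one convex penalty in place of $\gamma\|C\|_1$. This includes holding $C$ fixed and learning only $C_0$.

It also includes recomputed, untruncated eigenfunctions, provided that $g_t=g_t'$ for all $t$. Such a dictionary spans the functions $K(\cdot,x_{ti})$. Projection onto this span preserves the sample values and does not increase the norm. Thus, with the $g_t$ fixed, both $f$ and $f'$ minimize over all of $\mathcal H_K$. The term $2B$ in (5) then disappears, and $\delta\le p$. In particular, this gives stability of order $1/(nT)$ when $C=C'=0$, a case singled out in [1].

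### B. Recomputed Dictionary

Now let $\Phi$ and $\Phi'$ be arbitrary. If their lengths differ, pad the shorter one with zero functions having zero coefficients. Define

$$\varepsilon=\sup_{\|c\|_2\le1}\|c^\top(\Phi-\Phi')\|_K .$$

*Theorem 2:* If (2) holds, then any minimizers of (1) for $(D,\Phi)$ and $(D',\Phi')$ satisfy

$$\delta\le p+\sqrt{q+\frac{6M\Lambda_C\Lambda_K}{\beta}\,\varepsilon}. \tag{6}$$

*Proof:* The derivation of (4) is valid for any competing coefficients, evaluated in the dictionary $\Phi$. The competitor $(0,C)$ gives

$$\beta\|f\|_K^2\le-\sum_{z\in D}w_z\,r(z)f(x)\le M\Lambda_K\|f\|_K,$$

so $\beta\|f\|_K\le M\Lambda_K$.

Next take the competitor $(C_0',C')$. In the dictionary $\Phi$, its shared function is within $\varepsilon\Lambda_C$ of $f'$ in RKHS norm, and its residuals are within $2\varepsilon\Lambda_C\Lambda_K$ of $r'$. Since the weights sum to one, (4) holds with $3M\Lambda_C\Lambda_K\varepsilon$ added on the right. Adding the exchanged inequality as before gives

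$$\delta(\delta-p)\le q+6M\Lambda_C\Lambda_K\varepsilon/\beta,$$

and (6) follows. ∎

*Remark 2:* A spectral gap controls $\varepsilon$. Let $A$ and $A'$ be symmetric matrices, and suppose that the $j$th eigenvalue of $A$ is at distance at least $\kappa>0$ from its neighbors. By [10, Corollary 3], their $j$th unit eigenvectors, suitably signed, differ in norm by at most $2^{3/2}\|A-A'\|_{\rm op}/\kappa$.

Suppose that the altered task $t$ retains its top $d_t$ eigenfunctions in both runs, and that the eigenvalues of $S_t$ satisfy $\lambda_j-\lambda_{j+1}\ge\kappa$ for $j\le d_t$. We have $\|S_t-S_t'\|_{\rm op}\le\Lambda_K^2/n_t$, and the signs of the eigenfunctions do not affect the learned functions. Applying the cited result on the span of the kernel sections of both samples gives

$$\varepsilon\le\frac{2^{3/2}\sqrt{d_t}\,\Lambda_K^2}{\kappa n_t}.$$

With the other parameters fixed, (6) is then $O(n^{-1/2})$. Its additional term has no factor $1/T$.

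*Remark 3:* For a common dictionary, the proof of Theorem 1 also handles the empirical norm in (1), with different constants. Use the empirical inner products in (4), and use $|r-r'|\le4B$ in place of (5). Let $x_0,x_0'$ be the inputs of $z_0,z_0'$. The two left sides now sum to

$$\beta\|\mathbf f-\mathbf f'\|_2^2-\beta w_{z_0}\big[f(x_0)f'(x_0)+f(x_0')f'(x_0')-2f(x_0)f'(x_0')\big].$$

Therefore $\|\mathbf f-\mathbf f'\|_2^2\le(8MB/\beta+4B^2)/(nT)$.

## V. Counterexamples

### A. Recomputing the Eigenfunctions

*Proposition 1:* Fix $T\ge1$, $\beta=1$, and $\gamma=1/(10T)$. For every odd $n\ge3$, there are training sets with $n$ examples per task, differing in one example, for which EMTL satisfies (2) with all four constants equal to one, and

$$\delta=\frac1{50T}.$$

The right side of (3) is $6/(nT)+\sqrt{12/(nT)}$, so (3) fails for large $n$.

*Proof:* Use the linear kernel on the unit sphere of $\mathbb R^{T+1}$, and identify $\mathcal H_K$ with $\mathbb R^{T+1}$. Label every input by its first coordinate. Put $n=2m+1$ and

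$$u_\pm=\tfrac35e_1\pm\tfrac45e_2,\qquad v_\pm=\tfrac45e_1\mp\tfrac35e_2 .$$

In $D_\pm$, task 1 has $m$ copies of $e_1$, $m$ copies of $e_2$, and one copy of $u_\pm$. Each task $t\ge2$ has $n$ copies of $e_{t+1}$.

On the span of $e_1$ and $e_2$, we have $S_1=(mI+u_\pm u_\pm^\top)/n$. Its eigenvectors are $u_\pm$ and $v_\pm$, with distinct eigenvalues $\lambda_1=(m+1)/n$ and $\lambda_2=m/n$, both at least $1/3$. The dictionary is therefore the orthonormal basis $(u_\pm,v_\pm,e_3,\dots,e_{T+1})$.

For either sign, $e_1=b_1u_\pm+b_2v_\pm$ with $(b_1,b_2)=(3/5,4/5)$. Write $a_j=C_{0j}$ and $c_j=C_{1j}$ for $j=1,2$. For both training sets, (1) equals

$$\sum_{j=1}^2\Big[\frac{\lambda_j}T(a_j+c_j-b_j)^2+a_j^2+\gamma|c_j|\Big] \tag{7}$$

plus a nonnegative function of the remaining coefficients that vanishes only when they all do. The function (7) is strictly convex, and its gradient vanishes at

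$$a_j=\frac1{20T},\qquad c_j=b_j-a_j-\frac1{20\lambda_j}>0 .$$

This determines the unique minimizer. Since $a_j,c_j>0$ and $a_j+c_j<b_j$, the squares of all coefficients sum to less than one. Also $\|\Phi(x)\|_2=1$, $K(x,x)=1$, and $|y|\le1$, so (2) holds. Finally,

$$f_+-f_-=\frac{8a_1-6a_2}{5}\,e_2=\frac{e_2}{50T}. \qquad ∎$$

The coefficients agree in the two runs, so holding $C$ fixed does not restore (3). The pair $D_\pm$ has positive probability when task 1 draws its inputs uniformly from $\{e_1,e_2,u_+,u_-\}$. Nor does it help to require (2) for every sample from this distribution. The dictionary is always orthonormal and the minimum of (1) is at most one, so $\Lambda_C=10T$ always suffices.

The failure persists with the empirical norm. In (7), the penalty $a_j^2$ becomes $\lambda_ja_j^2/T$. The minimizer then has $a_j=1/(20\lambda_j)$, with the same formula for $c_j>0$, so $f_+-f_-\to e_2/25$. Under either penalty, the $m$ copies of $e_2$ give $\|\mathbf f_+-\mathbf f_-\|_2\ge\delta/\sqrt{3T}$.

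The example locates the error in [1, Eqs. (21) and (22)], where everything except the replaced loss term is canceled. The same function has different L1 costs in the two dictionaries, so that cancellation is not available.

### B. Changing the Conventions

Take $T=1$, $\gamma=3$, and $K(x,x')=xx'$ on $[-1,1]$. Let $m\ge2$ and $n=m^2+1$. The set $D$ consists of $m^2$ copies of $(x,y)=(1/m,1)$ and one copy of $(1,0)$. In $D'$, the last example is replaced by $(0,0)$. Both dictionaries are $\Phi(x)=x$.

At a minimizer the loss is at most one, so its derivative in $C_1$ has absolute value at most $2<\gamma$. Hence $C_1=C_1'=0$ under either norm, and $C_0$ solves a scalar ridge regression.

1. *RKHS norm, $\beta=1/n$.* Here $C_0=m/3$ and $C_0'=m/2$, so $\delta=m/6$. If $\Lambda_C$ did not have to bound $C_0$, we could take $B\le1$. The same would be true if $\Lambda_\Phi$ bounded only $\Phi(x)/\sqrt n$. In either case, (3) would assert $m/6\le6+\sqrt{12}$, which fails for large $m$.

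2. *Empirical norm, $\beta=m-1$.* Here $C_0=1/2$ and $C_0'=1$, and all constants in (2) can be taken to be one. The last coordinates alone give $\|\mathbf f-\mathbf f'\|_2\ge1/(2\sqrt n)$, whereas $p+\sqrt q=O(n^{-3/4})$.

Thus each convention of Section III-B is needed for the printed bound.

## VI. Conclusion

When the two runs use a common model, the stability bound of Tian et al. follows, with its exact constants, from the sum of two optimality conditions. When the eigenfunctions are recomputed, the bound is false in general. The same argument then gives (6), and a spectral gap restores the rate $n^{-1/2}$. Generalization guarantees derived from the printed bound need a corresponding assumption on the dictionary.
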